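# Inductive synthesis of fault-tolerant controllers: An iteration bound independent of conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterexample-guided inductive synthesis (CEGIS) can design a saturated linear feedback and a quadratic Lyapunov function for a compact set of plants that is accessed through a verifier. Masti, Grande, Peruffo and Fabiani showed that their loop stops in finitely many iterations once the user has bounded the Lyapunov matrix from both sides and confined the gain variables. We give a learner that needs no such bounds. Assume that the state domain is bounded, and that the verifier returns a plant whose closed-loop gain, in the norm of the candidate, is within a factor $\gamma$ of the worst. With $d$ scalar unknowns and relative margin $\delta$, the loop stops after $O(d^3\log(d\gamma/\delta))$ verifier calls for every compact set of plants. If the initial sample spans that set, $O(d^2\log(d\gamma/\delta))$ calls suffice. The output is a certified controller, or a finite sample on which the design inequalities have no solution with margin $\delta$. For deterministic learners and small $\delta$, order $d\log(1/\delta)/\log d$ calls are necessary even when $\gamma=1$, and no uniform bound exists if counterexamples are arbitrary. The bounds count verifier calls; our learner does not run in polynomial time.

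## 1 Introduction

A passive fault-tolerant control (PFTC) law is a single feedback that must stabilise a plant under every admissible actuator fault. For a nonlinear plant with saturated inputs, a sufficient condition is a family of linear matrix inequalities (LMIs) indexed by a compact set $\Omega$ of linear plants. CEGIS treats this infinite family by alternating two steps: a *learner* proposes a solution, and a *verifier* searches $\Omega$ for a plant that refutes it. Each search is a global optimisation problem, so we ask how many searches are needed.

**Related work:** Masti, Fabiani, Gnecco and Bemporad [11] proved finite termination for uncertain linear systems and left the number of iterations as future work. Masti, Grande, Peruffo and Fabiani [12, §3.4] extended the theorem to faults and saturation. Their learner restricts the Lyapunov matrix to $\varepsilon I\preceq Q\preceq\eta I$ and the gain variables to compact sets. Their argument shows that counterexamples are $\varepsilon/\eta$ apart, which bounds the iterations by a packing number of $\Omega$. An infeasibility verdict concerns only the chosen hyperparameters.

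Cutting-plane learners give much smaller bounds. They have been used for robust LMIs [9] and for Lyapunov synthesis [3,7,15]. The best general bound of this type is $O(d\log(dR/r))$ calls [16], where the search takes place in a ball of radius $R$ and the solutions contain a ball of radius $r$. The ratio $R/r$ is unbounded even when the dimensions and the stability margin are fixed (§4.1). Similarly, the method of [2] requires a limit on the eccentricity of the Lyapunov function, and the oracle algorithm of [5] for linear programs depends on a condition number of the constraints. We know of no earlier iteration bound for the synthesis problem of [11,12] that is uniform in $\Omega$.

**Contribution:** We replace the learner of [12] and run its verifier in the coordinates of the current candidate. For a bounded state domain, Theorem 3.5 then strengthens the termination theorem in three ways:

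1. The number of iterations is polynomial in $d$ and $\log(1/\delta)$. It does not depend on the size of $\Omega$, on Lipschitz constants, on the gain, or on the conditioning of $Q$.
2. An infeasibility verdict excludes every solution with relative margin $\delta$, however badly conditioned.
3. The returned ellipsoid has at least $1-\delta$ times the trace of every such solution.

The verifier need only approximate the worst case within a known factor $\gamma$, which enters the bound logarithmically. The price is the learner's own computation, which handles an exponentially large pool of candidates.

The main step is Lemma 3.1. It uses the verifier to enclose $\Omega$ in a parallelotope that is accurate for all remaining candidates at once. Its second stage adapts the determinant exchange behind barycentric spanners [1], which there relies on optimising arbitrary linear functions over the set. Our verifier offers only a restricted family of seminorms. We then count candidates by sign patterns [6,17] and eliminate them through centrepoints [14]. Elimination through central points is a familiar device in query learning [10]; see also [4].

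The setting is described in §2, and the algorithm is analysed in §3. In §4 we prove lower bounds for deterministic learners.

#### Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. There are $n\ge1$ states and $p\ge1$ inputs, and

$$m=n+p,\qquad d=\tfrac12n(n+1)+2np .$$

Thus $d\ge3$, $nm\le2d$, $n(n+1)\le2d$ and $n(p+1)\le d$. A pair $(A,B)$ is identified with $M=[A\;\,B]\in\mathbb R^{n\times m}$.

## 2 Problem formulation and preliminaries

### 2.1 System description

Consider

$$x(t+1)=f(x(t))+g(x(t),\phi(t))\,u(t),\tag{1}$$

where $f$ is $C^1$, $f(0)=0$ and $g$ is continuous. The fault vector $\phi(t)$ varies arbitrarily in a nonempty compact set $\Phi\subseteq[0,1]^p$. The state must stay in a bounded polytope $\mathscr D=\{x\mid l_ix\le1\text{ for all }i\}$. The feedback is $u=\mathrm{sat}(Kx)$, with saturation levels $\bar u_i>0$.

### 2.2 Reformulation as an uncertain system

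We say that $\Omega\subset\mathbb R^{n\times m}$ *covers* (1) if, for every $(x,\phi)\in\mathscr D\times\Phi$, it contains a pair with $Ax=f(x)$ and $B=g(x,\phi)$. One compact covering set is

$$\Big\{\Big[\textstyle\int_0^1\frac{\partial f}{\partial x}(sx)\,ds\quad g(x,\phi)\Big]\ \Big|\ x\in\mathscr D,\ \phi\in\Phi\Big\}.$$

Covering is needed only to transfer conclusions to (1). The iteration bounds hold for every nonempty compact $\Omega$, including the Jacobian set used in [12].

### 2.3 Handling input saturation

A *candidate* is a triplet $z=(Q,Y,Z)$, with $Q$ symmetric and $Y,Z\in\mathbb R^{p\times n}$, such that for all $i$

$$Q\succ0,\qquad l_iQl_i^\top\le1,\qquad\begin{bmatrix}\bar u_i^2&Z_i\\Z_i^\top&Q\end{bmatrix}\succeq0.\tag{2}$$

Here $Z_i$ is the $i$-th row of $Z$. Put $K=YQ^{-1}$, $H=ZQ^{-1}$, $V(x)=x^\top Q^{-1}x$ and $\mathcal E(Q)=\{x\mid V(x)\le1\}$. The set $\mathcal C\subset\mathbb R^d$ of candidates is convex and has nonempty interior. Since $\mathcal E(Q)\subseteq\mathscr D$, the trace of $Q$ is bounded on $\mathcal C$. Any $Q\succ0$ and any gains $K,H$ give a candidate once $Q$ is scaled down enough.

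Let $E_1,\dots,E_{2^p}$ be the diagonal $0/1$ matrices of order $p$, and let $E_j^-=I-E_j$. Fix a rate $\tau\in(0,1)$. Writing $Q=LL^\top$ with $L$ square, define

$$N_z(M)=\tau^{-1/2}\max_j\big\|L^{-1}\big(A+B(E_jK+E_j^-H)\big)L\big\|.\tag{3}$$

This is a seminorm in $M$, and it does not depend on the choice of $L$. By a Schur complement, $N_z(M)\le1$ if and only if

$$\Xi_j(z,M):=\begin{bmatrix}\tau Q&\star\\AQ+B(E_jY+E_j^-Z)&Q\end{bmatrix}\succeq0\quad\text{for all }j,\tag{4}$$

where $\star$ denotes the transposed block. This is the LMI of [12] without its decoupled block $(1-\tau)I$. In particular, $\{z\in\mathcal C\mid N_z(M)\le1\}$ is convex.

A candidate is *valid* for a set of pairs if $N_z\le1$ on that set. It is *$\delta$-valid* if $N_z\le1-\delta$ there, which amounts to validity at the rate $(1-\delta)^2\tau$. The following standard fact uses the saturation model of [8].

**Lemma 2.1.** Let $z$ be valid for a set that covers (1). Under $u=\mathrm{sat}(Kx)$ and any fault sequence, every trajectory starting in $\mathcal E(Q)$ stays there and satisfies $V(x(t))\le\tau^tV(x(0))$. □

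**Proof.** For $x\in\mathcal E(Q)$, (2) gives $x\in\mathscr D$ and $|H_ix|\le\bar u_i$. The $i$-th entry of $\mathrm{sat}(Kx)$ therefore lies between $K_ix$ and $H_ix$. So $\mathrm{sat}(Kx)$ is a convex combination of the vectors $(E_jK+E_j^-H)x$. By (3) and the convexity of $V$, the successor $x^+$ satisfies $V(x^+)\le\tau V(x)$. ∎

For comparison, the learner of [12] imposes (2) and, on its sampled pairs,

$$\Xi_j(z,M)\succeq\varepsilon I\ \text{ for all }j,\qquad Q\preceq\eta I,\qquad Y\in\mathcal Y,\qquad Z\in\mathcal Z,\tag{5}$$

with compact sets $\mathcal Y,\mathcal Z$ chosen by the user.

## 3 CEGIS-based synthesis without conditioning bounds

### 3.1 Counterexample-guided iterative procedure

Let $\gamma\ge1$ be known. Given $z\in\mathcal C$, a *$\gamma$-verifier* accepts $z$ if it is valid for $\Omega$. Otherwise it returns a counterexample $\hat M\in\Omega$ with

$$N_z(\hat M)>1,\qquad\gamma N_z(\hat M)\ge\max_{M\in\Omega}N_z(M).\tag{6}$$

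An *iteration* is one call to the verifier. The learner knows $\Omega$ only through these answers and a finite, possibly empty, initial sample $\mathcal S_0\subseteq\Omega$. Every counterexample is added to the current sample $\mathcal S$.

The run is divided into *epochs*. At the start of an epoch we fix

$$U=\operatorname{span}\mathcal S,\qquad\nu=\dim U\le2d.$$

A counterexample outside $U$ *interrupts* the epoch and starts a new one.

### 3.2 Learner's task

The learner first finds a basis of $U$ adapted to the problem.

**Lemma 3.1.** Unless the epoch is interrupted, at most $\nu^2\log_2(14\gamma)$ calls suffice to find a basis $W_1,\dots,W_\nu$ of $U$ such that:

- (a) every $M\in\Omega\cap U$ equals $\sum_ic_iW_i$ with all $|c_i|\le1$;
- (b) $N_z(W_i)\le4\gamma\nu$ for all $i$ and all candidates $z$ valid for the resulting sample.

If the construction is interrupted, at most that many calls precede the interrupting one. □

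**Proof.** Assume $\nu\ge1$. For $\mathcal A=\mathcal S$ or $\mathcal A=\Omega$, and for $M\in U$, set

$$h_{\mathcal A}(z)=\max\Big\{1,\max_{M'\in\mathcal A}N_z(M')\Big\},\qquad\|M\|_{\mathcal A}=\sup_{z\in\mathcal C}\frac{N_z(M)}{h_{\mathcal A}(z)}.$$

We have $\|M\|_{\mathcal A}\le1$ on $\mathcal A\cap U$. This set spans $U$, so the supremum is always finite. If it is zero, then $A+BK=0$ for an open set of gains $K$, and hence $M=0$. Both expressions are therefore norms on $U$.

The norm $\|\cdot\|_{\mathcal S}$ is known to the learner. It can only decrease as $\mathcal S$ grows, and it dominates $\|\cdot\|_\Omega$.

For a call at $z$, write $h$ and $h'$ for the values of $h_{\mathcal S}(z)$ before and after the call. Whatever the answer, $h_\Omega(z)\le\gamma h'$, so

$$N_z(M)\le\gamma h'\|M\|_\Omega\qquad\text{for all }M\in U.\tag{7}$$

If $h'>h$, the call returned a pair $\hat M$ with $N_z(\hat M)=h'$.

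We also use supporting functionals. For each $W$ there is a linear functional $\ell$ with $|\ell|\le N_z$ and $\ell(W)=N_z(W)$. It is obtained from leading singular vectors in (3).

*Stage 1: a coarse basis.* After $k$ calls we will have matrices $M_1,\dots,M_k\in U$ and linear functionals $\lambda_1,\dots,\lambda_k$ on $U$ such that the matrix $[\lambda_i(M_j)]$ is the identity and

$$\|M_i\|_{\mathcal S}\le1,\qquad\sum_{i\le k}|\lambda_i(M)|\le\big((7\gamma)^k-1\big)\|M\|_\Omega\quad(M\in U).\tag{8}$$

This is trivial for $k=0$. Suppose it holds for some $k<\nu$, and put $b=(7\gamma)^k$. Choose $W$ in the common kernel of the $\lambda_i$ with $\|W\|_{\mathcal S}=1$. Call the verifier at a candidate $z$ with $N_z(W)\ge h/2$, and set

$$M_{k+1}=\begin{cases}W&\text{if }h'\le2bh,\\[2pt] b^{-1}\big(\hat M-\sum_{i\le k}\lambda_i(\hat M)M_i\big)&\text{if }h'>2bh.\end{cases}$$

In the second case $\sum_i|\lambda_i(\hat M)|\le b-1$ by (8), and so

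$$N_z(M_{k+1})\ge\frac{h'-(b-1)h}{b}\ge\frac{h'}{2b}\ge h.$$

In both cases $M_{k+1}$ lies in the common kernel, satisfies $\|M_{k+1}\|_{\mathcal S}\le1$ for the updated sample, and

$$N_z(M_{k+1})\ge\max\{h/2,\ h'/(4b)\}.$$

Take a linear functional $\lambda$ with $\lambda(M_{k+1})=1$ and $|\lambda|\le N_z/N_z(M_{k+1})$. Since $N_z(M_i)\le h$ for $i\le k$, we have $|\lambda(M_i)|\le2$. By (7), $|\lambda|\le4\gamma b\|\cdot\|_\Omega$. Define

$$\lambda_{k+1}=\lambda-\sum_{i\le k}\lambda(M_i)\lambda_i.$$

The enlarged matrix $[\lambda_i(M_j)]$ is again the identity. The new sum in (8) is at most $\|M\|_\Omega$ times

$$(b-1)+4\gamma b+2(b-1)\le7\gamma b-1.$$

This completes the induction.

*Stage 2: refinement.* Put $\ell_i=(7\gamma)^{-\nu}\lambda_i$. We modify the $\ell_i$ and $M_j$ while keeping $|\ell_i|\le\|\cdot\|_\Omega$ and $\|M_j\|_{\mathcal S}\le1$. Let

$$\Delta=|\det[\ell_i(M_j)]|.$$

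Initially $\Delta=(7\gamma)^{-\nu^2}$. All entries have modulus at most one, so Hadamard's inequality gives $\Delta\le\nu^{\nu/2}$ throughout.

Let $(W_i)$ be the basis dual to the current $(\ell_i)$. If $\|W_i\|_{\mathcal S}\le4\gamma\nu$ for all $i$, stop. Then (a) holds with $c_i=\ell_i(M)$, and (b) holds because valid candidates have $h_{\mathcal S}(z)=1$.

Otherwise choose $i$ and $z$ with $N_z(W_i)>4\gamma\nu h$, and call the verifier at $z$.

- If $h'\le2\nu h$, take $\ell$ with $|\ell|\le N_z/(\gamma h')$ and $\ell(W_i)=N_z(W_i)/(\gamma h')>2$. By (7), $\ell$ may replace $\ell_i$. This multiplies $\Delta$ by $\ell(W_i)$.
- If $h'>2\nu h$, write $\hat M=\sum_jc_jM_j$. Since $h'=N_z(\hat M)\le h\sum_j|c_j|$, some $|c_j|$ exceeds $2$. Replacing $M_j$ by $\hat M$ multiplies $\Delta$ by $|c_j|$.

Each call that does not interrupt the epoch thus at least doubles $\Delta$. The two stages together make at most

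$$\nu+\nu^2\log_2(7\gamma)+\tfrac\nu2\log_2\nu\le\nu^2\log_2(14\gamma)$$

such calls. ∎

The candidates that remain may still have unbounded gains and condition numbers. However, their closed-loop matrices in (3) are now uniformly bounded on $\Omega\cap U$, so only finitely many behaviours can be told apart at resolution $\delta$. We count them with the following form of Warren's theorem.

**Lemma 3.2** ([6,17])**.** A list of $s\ge d$ real polynomials in $d$ variables, each of degree at most $k\ge1$, realises at most $(8\mathrm eks/d)^d$ sign vectors in $\{-,0,+\}^s$. □

**Lemma 3.3.** Let $\delta\in(0,1)$. From the basis and the sample $\mathcal S$ produced by Lemma 3.1, and with no further calls, one can construct a pool $\mathcal R\subset\mathcal C$ with

$$|\mathcal R|\le\big((6d)^5\gamma/\delta\big)^d$$

and the following property. For every candidate $z$ valid for $\mathcal S$, some $z'\in\mathcal R$ satisfies

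$$\operatorname{trace}Q'\ge(1-\delta)\operatorname{trace}Q,\qquad N_{z'}\le N_z+\delta\ \text{ on }\Omega\cap U.\tag{9}$$

□

**Proof.** Parametrise candidates by the $d$ free entries of $(L,K,H)$, where $L$ is the Cholesky factor of $Q$. With $B_a$ the $a$-th column of $B$, and $(K-H)_a$ the $a$-th row of $K-H$, put

$$T_0(z,M)=\tau^{-1/2}L^{-1}(A+BH)L,$$

$$T_a(z,M)=\tau^{-1/2}L^{-1}B_a(K-H)_aL\qquad(a=1,\dots,p).$$

Then

$$N_z(M)=\max_{\mathcal J\subseteq\{1,\dots,p\}}\Big\|T_0(z,M)+\sum_{a\in\mathcal J}T_a(z,M)\Big\|.\tag{10}$$

If $z$ is valid for $\mathcal S$, Lemma 3.1(b) and (10) give $\|T_a(z,W_i)\|\le8\gamma\nu\le16\gamma d$ for $0\le a\le p$. These matrices have $\nu(p+1)n^2\le2nd^2$ entries in total.

Let $\mu=\delta/(2d^2)$. The interval $[-16\gamma d,16\gamma d]$ contains at most $65\gamma d^3/\delta$ multiples of $\mu$. Partition the candidates valid for $\mathcal S$ according to the signs of all differences between an entry and one of these multiples.

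After multiplication by $\det L>0$, each difference is a polynomial of degree at most $n+1$ in $(L,K,H)$. There are at most $130\gamma nd^5/\delta$ such polynomials, and we pad the list to length $d$ if necessary. By Lemma 3.2, the number of classes is at most

$$\big(1040\,\mathrm e\,\gamma\,n(n+1)d^4/\delta\big)^d\le\big(2080\,\mathrm e\,\gamma d^5/\delta\big)^d\le\big((6d)^5\gamma/\delta\big)^d.$$

From each class select a member whose trace is at least $1-\delta$ times the supremum over the class. These members form $\mathcal R$.

Within a class, corresponding entries differ by less than $\mu$. Hence $\|T_a(z,W_i)-T_a(z',W_i)\|\le n\mu$. Each $T_a$ is linear in $M$, so Lemma 3.1(a) and (10) give

$$|N_z(M)-N_{z'}(M)|\le\nu(p+1)n\mu\le\delta\qquad(M\in\Omega\cap U).\qquad∎$$

The pool was built in nonlinear coordinates. We search it in the coordinates $(Q,Y,Z)$, in which validity is a convex condition.

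**Lemma 3.4** (centrepoint theorem [14])**.** Every nonempty finite set $\mathcal R\subset\mathbb R^d$ has a *centrepoint* $c\in\operatorname{conv}\mathcal R$: any convex set that misses $c$ contains at most $d|\mathcal R|/(d+1)$ points of $\mathcal R$. □

**Proof.** Consider the subsets of $\mathcal R$ with more than $d|\mathcal R|/(d+1)$ elements. Any $d+1$ of them share a point. By Helly's theorem, all their convex hulls share a point $c$. ∎

### 3.3 Verifier's task

The verifier of [12] globally minimises the smallest eigenvalue of the design LMI over $\Omega$. We apply a congruence first. Let $\Gamma=\operatorname{diag}(\tau^{-1/2}L^{-1},L^{-1})$. The matrix $\Gamma\,\Xi_j\,\Gamma^\top$ has identity blocks on its diagonal. Its lower-left block is the $j$-th matrix in (3), multiplied by $\tau^{-1/2}$. Therefore

$$\lambda^*:=\min_{M\in\Omega,\ j}\lambda_{\min}\big(\Gamma\,\Xi_j(z,M)\,\Gamma^\top\big)=1-\max_{M\in\Omega}N_z(M).$$

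Accepting when $\lambda^*\ge0$, and returning a minimiser otherwise, gives a $1$-verifier. By (6), a branch-and-bound solver may stop as soon as it has a counterexample whose value $N_z(\hat M)$ is within a factor $\gamma$ of its upper bound.

### 3.4 CEGIS-based procedure and analysis

> **Algorithm 1.** PFTC synthesis without conditioning bounds
>
> **Initialisation:** Choose $\delta\in(0,1)$ and set $\mathcal S=\mathcal S_0$.
>
> **Epoch** (add every counterexample to $\mathcal S$, and return to step 1 whenever one lies outside $U$):
>
> 1. Set $U=\operatorname{span}\mathcal S$ and clear the stored candidate.
> 2. Construct the basis of Lemma 3.1 and the pool $\mathcal R$ of Lemma 3.3.
> 3. While $\mathcal R\ne\emptyset$, call the verifier at a centrepoint $c=(Q_c,Y_c,Z_c)$ of $\mathcal R$.
>    - If it returns $\hat M$, keep only the $z\in\mathcal R$ with $N_z(\hat M)\le1$.
>    - If it accepts, store $c$ and keep only the $z\in\mathcal R$ with $\operatorname{trace}Q>\operatorname{trace}Q_c$.
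> 4. Return the last stored candidate. If there is none, declare infeasibility and return $\mathcal S$.

**Theorem 3.5.** Let $\mathscr D$ be bounded, let $\Omega$ be nonempty and compact, and let $\delta\in(0,1)$. Put

$$q=\dim\operatorname{span}\Omega-\dim\operatorname{span}\mathcal S_0\le n(n+p).$$

With any $\gamma$-verifier, Algorithm 1 stops after at most

$$13\,(q+1)\,d^2\ln(6d\gamma/\delta)$$

iterations. Moreover:

- (i) If it declares infeasibility, no candidate is $\delta$-valid for the final sample $\mathcal S$, and hence none is $\delta$-valid for $\Omega$.
- (ii) Otherwise it returns a candidate valid for $\Omega$, with $\operatorname{trace}Q\ge(1-\delta)\operatorname{trace}Q^*$ for every candidate $z^*$ that is $\delta$-valid for $\Omega$. If $\Omega$ covers (1), the conclusion of Lemma 2.1 holds for this candidate. □

**Proof.** Each centrepoint is a candidate, because $\mathcal C$ is convex. In either branch of step 3, the points that are kept lie in a convex set that misses $c$. For a counterexample this follows from (4); for an acceptance the set is an open half-space. By Lemma 3.4, each call that does not interrupt the epoch multiplies $|\mathcal R|$ by at most $d/(d+1)\le\mathrm e^{-1/(d+1)}$.

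Put $\Lambda=\ln(6d\gamma/\delta)$. By Lemmas 3.1 and 3.3, the number of calls in an epoch, including an interrupting call, is at most

$$4d^2\log_2(14\gamma)+1+d(d+1)\ln\frac{(6d)^5\gamma}{\delta}\le\Big(\frac4{\ln2}+\frac{20}3\Big)d^2\Lambda+1\le13d^2\Lambda.$$

Here we used $d\ge3$. Each interruption increases $\dim\operatorname{span}\mathcal S$, so there are at most $q+1$ epochs.

Now consider the last epoch. It is not interrupted, so the final sample lies in $\Omega\cap U$. Let $z^*$ be $\delta$-valid for the final sample. It was then valid for the sample from which the pool was built, so the pool contained a point $z'$ satisfying (9) for $z^*$.

By (9), $N_{z'}\le1$ on the final sample, so no counterexample removed $z'$. The pool ends empty, so $z'$ was removed by an accepted candidate $c$ with

$$\operatorname{trace}Q_c\ge\operatorname{trace}Q'\ge(1-\delta)\operatorname{trace}Q^*.$$

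Later centrepoints lie in the convex hull of the remaining pool and have still larger trace. Thus, whenever such a $z^*$ exists, the algorithm returns a candidate with the stated trace. Every returned candidate was accepted by the verifier. This proves (i) and (ii). ∎

Verdict (i) can be checked without the verifier, since it asserts the infeasibility of finitely many explicit LMIs.

The factor $q+1$ disappears when $\mathcal S_0$ spans $\Omega$. It also disappears when hyperparameters as in [12] are supplied, however loose they are.

**Corollary 3.6.** In the setting of Theorem 3.5, let $\eta>\varepsilon>0$ and let $\mathcal Y,\mathcal Z$ be compact. Let $\mathcal C_0$ be the set of candidates with $\varepsilon I\preceq Q\preceq\eta I$, $Y\in\mathcal Y$ and $Z\in\mathcal Z$. With no initial sample, $13d^2\ln(6d\gamma/\delta)$ calls suffice to do one of the following:

- prove that no member of $\mathcal C_0$ is $\delta$-valid for $\Omega$;
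- find a candidate valid for $\Omega$ whose trace is at least $1-\delta$ times that of every $\delta$-valid member of $\mathcal C_0$.

If $\delta\le\varepsilon/\eta$, every candidate satisfying (5) on all of $\Omega$ is a $\delta$-valid member of $\mathcal C_0$. □

**Proof.** By compactness, there is a basis $\mathcal S_0$ of $\mathbb R^{n\times m}$ whose elements are so small that every member of $\mathcal C_0$ is $\delta$-valid for it. Apply Theorem 3.5 to $\Omega\cup\mathcal S_0$, for which $q=0$.

One call to the given verifier simulates a $\gamma$-verifier for this set. Maximise $N_z$ over $\mathcal S_0$ and the returned pair, if there is one. Return the maximiser if its value exceeds one, and accept otherwise.

Finally, (5) implies $Q\succeq\varepsilon I$ and $\Xi_j\succeq(\varepsilon/\eta)\operatorname{diag}(\tau Q,Q)$. The congruence of §3.3 then gives $N_z\le1-\varepsilon/\eta$. ∎

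**Remark 3.7.** The proof of Theorem 3.5 uses only that $\mathcal C$ is convex, has nonempty interior and has bounded trace. Further convex design constraints can therefore be added to (2) without changing the bound, provided the interior stays nonempty. An unbounded $\mathscr D$ can be treated by adding $Q\preceq\eta I$ with any $\eta>0$. □

**Remark 3.8.** The learner's choices are semialgebraic, so they can be computed by quantifier elimination when the data are algebraic numbers. The pool can nevertheless be exponentially large. On well-conditioned problems, the cutting-plane bound quoted in §1 is also smaller than ours. Running the two learners in alternation finds a valid candidate within twice the smaller of their iteration counts. □

## 4 Case studies: What the iteration count must depend on

### 4.1 A weak actuator

Let $0<\zeta<1$, $A=\operatorname{diag}(0,4)$ and $B=[1\;\,\zeta]^\top$. For $K=H=[0\;\,{-4/\zeta}]$, the matrix $A+BK$ is strictly upper triangular. A suitable diagonal $Q$ then gives a $\delta$-valid candidate for any $\delta<1$.

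Conversely, take any valid candidate, with $K=[k_1\;\,k_2]$. The eigenvalues of $A+BK$ lie in the unit disc, so its determinant and trace satisfy $|4k_1|\le1$ and $|k_1+4+\zeta k_2|\le2$. Hence

$$\zeta^{-1}\le|k_2|\le\|A+BK\|\le\sqrt{\lambda_{\max}(Q)/\lambda_{\min}(Q)}.$$

For this pair, (5) is therefore infeasible unless $\eta/\varepsilon\ge\zeta^{-2}$. Also, for fixed $\mathscr D$, any ball of valid candidates has radius $O(\zeta^2)$, so the cutting-plane bound diverges as $\zeta\to0$. The bound of Theorem 3.5 does not involve $\zeta$.

### 4.2 Arbitrary counterexamples

The second condition in (6) cannot be dropped. In the next two results, a controller that is output without verification counts as one more candidate. If the learner stops early, we complete its sequence with arbitrary candidates.

**Proposition 4.1.** Let $n=p=1$, $\delta\in(0,1)$ and $k\ge1$, and suppose the verifier may return any pair with $N_z>1$. For every deterministic learner there is a finite $\Omega$ that admits a $\delta$-valid candidate and for which the first $k$ candidates can be rejected. This holds even with a spanning initial sample. □

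**Proof.** Start with the pairs $[c\;\,0]$ and $[0\;\,c]$, where $c=(1-\delta)\sqrt\tau$. We maintain a nondegenerate interval of gains $K'=H'$ that are $\delta$-valid for all pairs so far. Initially it is $[0,1]$.

Given a candidate with gain $K$, choose an interior point $\kappa\ne K$ of the interval and return $2|K-\kappa|^{-1}[-\kappa\;\,1]$. This pair has $N_z\ge2$. Gains close enough to $\kappa$ remain $\delta$-valid and form the next interval. After $k$ steps, let $\Omega$ consist of all the pairs used. ∎

Thus an analysis that treats the verifier only as a separation oracle cannot give a uniform bound.

### 4.3 Worst-case counterexamples

Even with an exact verifier, the factor $\log(1/\delta)$ and a nearly linear dependence on $d$ are necessary. The proof follows the resisting-oracle method of [13], in which later constraints are hidden below earlier ones.

**Theorem 4.2.** Let $0<\delta\le(50m)^{-8}$, and put

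$$D=\tfrac12n(n-1)+np\ge\frac d3,\qquad k_*=\Big\lfloor\frac{\ln(1/\delta)}{4\ln(50m)}\Big\rfloor-1.$$

For every deterministic learner there are a compact $\Omega$ admitting a $\delta$-valid candidate, and a $1$-verifier for $\Omega$, such that the first $Dk_*$ candidates are rejected. This holds even with a spanning initial sample. □

**Proof.** Multiplying all pairs by $\sqrt\tau$ lets us omit the factor $\tau^{-1/2}$ in (3). Then $J=[I_n\;\,0]$ has $N_z(J)=1$ for every $z$.

*Step 1: test pairs and changes of coordinates.* Let $\mathcal I=\{(i,j)\mid1\le i\le n,\ i<j\le m\}$, so that $|\mathcal I|=D$. With $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$, define for $(i,j)\in\mathcal I$ and $s=\pm1$

$$P_{ij}^s=J\big(e_ie_i^\top-I+s(e_ie_j^\top-e_je_i^\top)\big),\qquad\|P_{ij}^s\|\le2.$$

The $m\times m$ matrices $F=I+X$, with $X$ supported on the positions $(j,i)$ for $(i,j)\in\mathcal I$, form a group. Let a bar denote the upper-left $n\times n$ block, and put $M^F=\bar F^{-1}MF$. Then $(M^F)^G=M^{FG}$ and $J^F=J$. Also,

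$$P^{I+X}-P=(I+\bar X)^{-1}(PX-\bar XP).\tag{11}$$

Set $\omega=(50m)^{-2}$ and

$$\sigma_k=\omega^k,\qquad a_k=\omega^{k+1},\qquad t_k=a_k\sigma_k,\qquad\theta_k=1+t_k/4.$$

*Step 2: the verifier.* The set $\Omega$ starts as the ball $\{M\mid\|M\|\le1/2\}$, which supplies the spanning sample. Let $F_1=I$. For $k=1,\dots,k_*$, phase $k$ consists of $D$ calls and uses the pairs

$$M_{k,ij}^s=\theta_k\,(J+a_kP_{ij}^s)^{F_k^{-1}}.$$

At a call $z$, maximise $N_z(M_{k,ij}^s)$ over both signs and all indices not yet used in this phase. Mark the maximising index as used and record its sign as $s_{ij}$. Add to $\Omega$ the two pairs

$$M_{k,ij}^{s_{ij}}\qquad\text{and}\qquad(1-2t_k)M_{k,ij}^{-s_{ij}}.\tag{12}$$

Return a maximiser of $N_z$ over the current $\Omega$, and call its value $v$.

The average of $M_{k,ij}^{+1}$ and $M_{k,ij}^{-1}$ has the form $[A\;\,0]$, where $A$ has the eigenvalue $\theta_k$. Hence $v\ge\theta_k>1$, and $z$ is rejected.

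At the end of the phase, put $F_{k+1}=F_k(I+X_k)$, where $(X_k)_{ji}=-\sigma_ks_{ij}$ for $(i,j)\in\mathcal I$ and all other entries vanish. We have $\|X_k\|\le m\sigma_k$. Multiplying out, for $l>k$ we get $F_k^{-1}F_l=I+X$ with

$$\|X\|\le2m\sigma_k,\qquad\|X-X_k\|\le3m\omega\sigma_k,\qquad\|P^{I+X}-P\|\le16m\sigma_k.\tag{13}$$

The last bound follows from (11) and holds for every $P=P_{ij}^s$. Since $\|F_l-I\|\le2m\omega$, each map $M\mapsto M^{F_l^{\pm1}}$ increases norms by a factor of at most $3/2$.

*Step 3: each answer is a maximiser over the final $\Omega$.* Fix a call $z$ in phase $k$, with returned value $v$. Pairs added later in the same phase have $N_z\le v$, by the selection rule. That rule, (12) and the initial ball also give

$$N_z(M_{k,ij}^s)\le\frac v{1-2t_k}\ \text{ for all }i,j,s,\qquad N_z(M)\le2v\|M\|\ \text{ for all }M.\tag{14}$$

Let $l>k$, $\beta=a_l/a_k\le\omega$ and $P=P_{ij}^s$. With $X$ as in (13),

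$$\frac{M_{l,ij}^s}{\theta_l}=(1-\beta)J+\beta\,\frac{M_{k,ij}^s}{\theta_k}+a_l\,(P-P^{I+X})^{F_l^{-1}}.$$

The last term has spectral norm at most $24m\beta t_k$. Using (14), $N_z(J)\le v/\theta_k$ and $\theta_k\le2$, we obtain

$$N_z(M_{l,ij}^s)\le\frac{\theta_lv}{\theta_k}\big(1+3\beta t_k+96m\beta t_k\big)\le\frac{\theta_l\,(1+t_k/10)}{\theta_k}\,v\le v.$$

The final inequality holds because $t_l\le\omega^2t_k$. So no later pair exceeds the value $v$.

*Step 4: a $\delta$-valid candidate exists.* Let $F=F_{k_*+1}$, and let $F_{21}$ be its lower-left $p\times n$ block. Take $K=H=F_{21}\bar F^{-1}$, and let $Q$ be a small multiple of $\bar F\bar F^\top$. This candidate $z^*$ has $N_{z^*}(M)=\|M^FJ^\top\|$, which is at most $3/4$ on the initial ball.

Fix a phase $k$ and $P=P_{ij}^s$, and write $F_k^{-1}F=I+X$. Put

$$\tilde P=P^{I+X}J^\top,\qquad G=\tilde P-PJ^\top,$$

so that $N_{z^*}(M_{k,ij}^s)=\theta_k\|I+a_k\tilde P\|$.

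Row $i$ of $P$ is $se_j^\top$, column $i$ is $-sJe_j$, and $X$ is strictly lower triangular. Therefore $(PX-\bar XP)_{ii}=sX_{ji}$. Dropping the factor $(I+\bar X)^{-1}$ in (11) causes an error of at most $8\|X\|^2$. With (13) and $\sigma_k\le\omega$, this gives

$$G_{ii}\le-s\,s_{ij}\sigma_k+35m^2\omega\sigma_k,\qquad\|G\|\le16m\sigma_k\le\tfrac14.$$

The symmetric part of $PJ^\top$ is diagonal, with entry $0$ in position $i$ and $-1$ elsewhere. Let $y$ be a unit vector, and let $w$ be $y$ with its $i$-th entry set to zero. Then

$$y^\top\tilde Py\le G_{ii}+2\|G\|\,\|w\|-(1-2\|G\|)\|w\|^2\le G_{ii}+2\|G\|^2.$$

Using $\sqrt{1+x}\le1+x/2$ and $\|\tilde P\|\le9/4$, we conclude that

$$\begin{aligned}\|I+a_k\tilde P\|&\le1+a_k\big(G_{ii}+2\|G\|^2\big)+3a_k^2\\&\le1+t_k\big(-s\,s_{ij}+550m^2\omega\big)\le1+t_k\big(-s\,s_{ij}+\tfrac14\big).\end{aligned}$$

On the two pairs in (12), $N_{z^*}$ is therefore at most

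$$(1+t_k/4)(1-3t_k/4)\qquad\text{and}\qquad(1-2t_k)(1+t_k/4)(1+5t_k/4),$$

respectively. Both are at most $1-t_k/2$. Finally, $t_k/2\ge\omega^{2k_*+2}\ge\delta$, so $z^*$ is $\delta$-valid for $\Omega$. ∎

## 5 Conclusion

When the verifier returns approximately worst-case plants in the norm of the candidate, the saturated PFTC design problem on a bounded domain can be settled, up to a relative margin $\delta$, in a number of iterations that depends only on $d$, $\delta$ and $\gamma$. For fixed dimensions and fixed $\gamma$, the optimal deterministic count is $\Theta(\log(1/\delta))$ as $\delta\to0$, uniformly over compact uncertainty sets.

Two questions remain open. With a spanning sample, our upper and lower bounds differ by a factor of order $d\log d$ for small $\delta$. We also do not know whether a learner that solves only semidefinite programs of polynomial size can achieve a uniform polynomial bound.
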